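# Matrix Sampling and Quantization Without a Range Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Achlioptas and McSherry view the sampling or quantization of a matrix as the addition of noise with independent, zero-mean entries of small variance. Their analysis also restricts the range of each entry. We study what can be guaranteed without that restriction.

Let $N$ have independent, zero-mean entries whose variances $v_{ij}$ sum to at most $\rho$ in each row and at most $\gamma$ in each column. We show that $\|N\|_2<\sqrt\rho+\sqrt\gamma$ always holds with an explicit positive probability, while any constant-factor improvement of this bound can have probability zero. For $t\ge 8\sqrt{\max(\rho,\gamma)}$ we determine the worst case exactly:
$$\Pr[\|N\|_2<t]\ \ge\ \prod_{i,j}(1-v_{ij}/t^2),$$
and equality is attained for every choice of the variances. Although this probability can be exponentially small, redrawing rows and columns finds an outcome of norm below $(1+\eta)(\sqrt\rho+\sqrt\gamma)$ in an expected number of operations polynomial in the dimensions and $1/\eta$.

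## 1 Introduction

Optimal low rank approximations are stable under perturbations of small 2-norm. If $A_k$ denotes an optimal rank $k$ approximation to $A$, and $\widehat A=A+N$, then
$$\|A-\widehat A_k\|_2\ \le\ \|A-A_k\|_2+2\|N\|_2 . \tag{1}$$
Achlioptas and McSherry [1] prove (1) and apply it with $\widehat A$ a random sparsification or quantization of $A$. Their guiding intuition is that any $m\times n$ noise matrix with independent entries of mean zero and variance at most $\sigma^2$ is as harmless as a Gaussian one, whose norm is about $\sigma(\sqrt m+\sqrt n)$.

The theorem that makes this precise [1, Theorem 4] has a fourth hypothesis. For $m\le n$, each entry must lie in an interval of length $O(\sigma\sqrt n/\log^2 n)$. This *range constraint* leaves a mark on all three of their schemes. Quantization needs $n$ to be large. Uniform sampling needs a rate $p\ge(8\log n)^4/n$. Non-uniform sampling must oversample the small entries, at a cost of up to $m(8\log n)^4$ extra non-zeros in expectation.

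Some such hypothesis is needed for a high probability bound.

**Example:** Let $N_{ij}=\pm t$ with probability $\sigma^2/(2t^2)$ each, and $N_{ij}=0$ otherwise. Then $\|N\|_2<t$ only when $N=0$, which has probability $(1-\sigma^2/t^2)^{mn}$. At the value $t=4\sigma\sqrt n$ used in [1], this is about $e^{-m/16}$.

The example makes no use of the matrix structure, since each entry tries to break the bound by itself. One might expect to do more damage with moderate entries that cooperate, or by lifting the spectrum with Gaussian noise before adding spikes. Our main result is that for $t\ge8\sigma\sqrt n$ this is impossible: the example is exactly the worst case. We also locate the value of $t$ below which the probability can vanish. It is the norm of the Gaussian matrix.

### 1.1 Statement of Results

Throughout, $m\le n$ and $N$ is a real $m\times n$ random matrix with independent, zero-mean entries of finite variances $v_{ij}$. Nothing else is assumed about the entries. Fix any $\rho,\gamma>0$ such that
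$$\sum_j v_{ij}\le\rho\ \text{ for all } i,\qquad \sum_i v_{ij}\le\gamma\ \text{ for all } j,$$
and write
$$\nu=\sqrt{\max(\rho,\gamma)},\qquad V=\sum_{i,j}v_{ij},\qquad \Lambda=m\ln\left(1+\sqrt{\rho/\gamma}\right).$$
If all variances are at most $\sigma^2$, we may take $\rho=n\sigma^2$ and $\gamma=m\sigma^2$. Then $\nu=\sigma\sqrt n$ and $\Lambda\le\sqrt{mn}$.

Our first result says that the Gaussian bound is always met with positive probability.

**Theorem 1.** *We have $\Pr[\|N\|_2<\sqrt\rho+\sqrt\gamma\,]\ge e^{-\Lambda}$. Moreover, for every $t\ge2\nu$,*
$$\Pr[\|N\|_2<t]\ \ge\ \exp(-1.55\,V/t^2).$$

By the example, the constant $1.55$ cannot be taken below $1$. For larger $t$ we close this gap completely, obtaining an exact Chebyshev inequality for the 2-norm.

**Theorem 2.** *For every $t\ge8\nu$,*
$$\Pr[\|N\|_2<t]\ \ge\ \prod_{i,j}\left(1-\frac{v_{ij}}{t^2}\right).$$
*Equality holds when each $N_{ij}$ equals $\pm t$ with probability $v_{ij}/(2t^2)$ each, and $0$ otherwise.*

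Next, the rare outcomes of Theorem 1 can be found efficiently, up to a factor $1+\eta$ in the norm. We count arithmetic operations on reals, and assume that the variances are known and that each entry can be sampled at unit cost.

**Theorem 3.** *Let $0<\eta\le1$. There is a randomized algorithm that halts with probability one and returns a matrix of 2-norm less than $(1+\eta)(\sqrt\rho+\sqrt\gamma)$, such that:*

1. *The expected number of rounds is $m+O((\Lambda+1)/\eta)$. Each round draws one row or column and takes $O(n^2)$ operations.*
2. *For every measurable set $\mathcal E$ of matrices, the output lies in $\mathcal E$ with probability at most $e^{\Lambda}\Pr[N\in\mathcal E]$.*

The threshold $\sqrt\rho+\sqrt\gamma$ cannot be lowered at any aspect ratio, even for the uniform sampling scheme of [1].

**Theorem 4.** *Fix $0<\alpha\le1$ and $\eta>0$. For every sufficiently large $d$, and then every sufficiently large $n$, the following holds with $m=\lceil\alpha n\rceil$ and $p=d/n$. If $J$ is the $m\times n$ all-ones matrix, then every $\widehat A$ with entries in $\{0,1/p\}$ satisfies*
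$$\|J-\widehat A\|_2\ \ge\ (1-\eta)\,\frac{\sqrt m+\sqrt n}{\sqrt p}.$$

Sampling $J$ at rate $p$ gives variances below $1/p$. So for this noise, with $\rho=n/p$ and $\gamma=m/p$, the event $\|N\|_2<(1-\eta)(\sqrt\rho+\sqrt\gamma)$ is empty.

Finally, we record the consequences for quantization and sampling. They hold in all dimensions and at all sampling rates, and they transfer to low rank approximations through (1).

**Corollary 1.** *Let $A$ be any non-zero $m\times n$ matrix and let $b=\max_{ij}|A_{ij}|$.*

1. *Some $\widehat A$ with entries $\pm b$ satisfies $\|A-\widehat A\|_2<b(\sqrt m+\sqrt n)$.*
2. *Assign any probabilities $p_{ij}\in(0,1]$, with sum $s$, to the non-zero entries of $A$. Let $\rho,\gamma>0$ bound the row and column sums of $A_{ij}^2(1/p_{ij}-1)$. Then we can keep at most $s+\sqrt{2s(\Lambda+1)}+\Lambda+1$ entries, each rescaled by $1/p_{ij}$, so that the result satisfies $\|A-\widehat A\|_2<\sqrt\rho+\sqrt\gamma$.*

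*If the error bounds are multiplied by $1+\eta$, such matrices are found by an expected $O(1)$ runs of the algorithm of Theorem 3.*

### 1.2 Related Work

High probability bounds have improved greatly since [1], notably in [2, 10, 3]. For example, when the variances are not too uneven, Benaych-Georges, Bordenave and Knowles [3] obtain $\|N\|_2\le(2+o(1))\nu$ for entries of size $o(\nu/\sqrt{\log n})$. This range is essentially optimal. With only two moments, Rebrova and Vershynin [16] show that an i.i.d. matrix has norm $O(\sigma\sqrt n)$ after a submatrix is erased. We alter no entries and allow arbitrary distributions and variances.

The closest earlier result to Theorem 1 is due to Marcus, Spielman and Srivastava [12]. Using interlacing polynomials, they show that every bipartite graph has a signing whose norm is at most the largest root of its matching polynomial, a root bounded by Heilmann and Lieb [9]. We use the Heilmann–Lieb recursion too. In place of interlacing we use a truncated determinant and an induction modelled on the Lovász Local Lemma and Shearer's refinement of it [6, 18].

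Our algorithm is modelled on the resampling algorithms of Moser [13] and of Moser and Tardos [14]. The bound on its output distribution is in the spirit of [8]. We also recall, without being able to give a reference, that recursive vertex-by-vertex repair has recently been proposed for graph signings. We claim no priority for the case of random signs, either for existence or for the algorithm. For a different approach to making sharp matrix concentration constructive, see Wang, Lau and Zhou [21].

For a single row, Theorem 2 is a statement about sums of independent non-negative variables. It is then a case of an extremal problem of Samuels [17], which is connected to the Erdős matching conjecture [11]. Our contribution is the matrix inequality, of which we know no earlier version.

Theorem 4 is a bound of Alon–Boppana type [15, 7, 20]. Its proof is the standard count of tree-like walks, and we include it to establish sharpness.

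### 1.3 Paper Outline

Section 2 introduces the truncated determinant and proves Theorem 1. Section 3 proves Theorem 2. Section 4 presents the algorithm, and Section 5 proves Theorem 4. Section 6 derives Corollary 1 and compares it with earlier sparsification bounds.

## 2 Proof of Theorem 1

In Sections 2–4 we rescale $N$ so that the desired bound on its norm is $1$.

A *line* is a row or a column. For lines $i,j$, we let $v_{ij}=v_{ji}$ be the variance of their common entry if they cross, and $0$ otherwise. For a set $U$ of lines, let $N_U$ be the submatrix formed by its rows and columns, and put
$$H_U=\begin{bmatrix}I&-N_U\\-N_U^T&I\end{bmatrix},\qquad
w_U=\begin{cases}\det H_U&\text{if } H_U\succ0,\\ 0&\text{otherwise.}\end{cases}$$
Thus $w_U>0$ exactly when $\|N_U\|_2<1$. If $U$ has no rows or no columns, then $w_U=1$.

When $w_U>0$, Hadamard's inequality for $I-N_U^TN_U$ gives
$$w_U\ \le\ \prod_j\Big(1-\sum_i (N_U)_{ij}^2\Big)\ \le\ \prod_{i,j}\big(1-(N_U)_{ij}^2\big)\ \le\ 1. \tag{2}$$
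In that case we also write $g_i(U)=(H_U^{-1})_{ii}$ for $i\in U$. Any product containing a factor $w_U=0$ is read as zero.

**Lemma 1.** *Let $i\in U$ and suppose $w_{U-i}>0$. Let $y$ be the vector of entries of line $i$ in $N_U$. Let $G$ be the block of $H_{U-i}^{-1}$ indexed by the lines crossing $i$, and let $Y=y^TGy$. Then $G\succeq I$, and*
$$w_U=w_{U-i}\,(1-Y)_+ , \tag{3}$$
$$w_U\,g_i(U)=w_{U-i}\,\mathbf 1[Y<1], \tag{4}$$
$$w_U\sqrt{g_i(U)-1}=w_{U-i}\sqrt{Y(1-Y)_+}\ . \tag{5}$$

*Proof.* The matrix $G$ has the form $(I-B^TB)^{-1}$ with $\|B\|_2<1$, so $G\succeq I$. The Schur complement of $H_{U-i}$ in $H_U$ is $1-Y$. Hence $H_U\succ0$ if and only if $Y<1$. In that case $\det H_U=(1-Y)\det H_{U-i}$ and $g_i(U)=1/(1-Y)$. □

If $w_{U-i}=0$ then $w_U=0$, so (3)–(5) hold in that case as well.

The vector $y$ is independent of $N_{U-i}$, so the conditional mean of $Y$ is $\sum_{j\in U-i}v_{ij}\,g_j(U-i)$. Write $Z_U=\mathbf E[w_U]$. We use $(1-Y)_+\ge1-Y$ in (3), and then apply (4) to each line $j\in U-i$. This gives
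$$Z_U\ \ge\ Z_{U-i}-\sum_{j\in U-i}v_{ij}\,Z_{U-i-j}. \tag{6}$$

Let $\mu_U$ be the sum, over all matchings between the rows and the columns of $U$, of the product of $-v_{ij}$ over the matched pairs. Splitting according to the partner of $i$ shows that $\mu_U$ satisfies (6) with equality.

**Lemma 2.** *Suppose $a,a'>0$ satisfy $1/a\le1-\rho a'$ and $1/a'\le1-\gamma a$. Then all $Z_U$ and $\mu_U$ are positive, and for $i\in U$,*
$$\frac{Z_U}{Z_{U-i}}\ \ge\ \frac{\mu_U}{\mu_{U-i}}\ \ge\ \begin{cases}1/a&\text{if $i$ is a row,}\\ 1/a'&\text{if $i$ is a column.}\end{cases}$$

*Proof.* We use induction on $|U|$. For a row $i$, inequality (6) and the inductive hypothesis give
$$\frac{Z_U}{Z_{U-i}}\ge1-\sum_jv_{ij}\frac{Z_{U-i-j}}{Z_{U-i}}\ge1-\sum_jv_{ij}\frac{\mu_{U-i-j}}{\mu_{U-i}}=\frac{\mu_U}{\mu_{U-i}}\ge1-\rho a'\ge\frac1a .$$
The argument for a column is symmetric. □

*Proof of Theorem 1.* We omit the subscript when $U$ contains all lines. By (2) and Lemma 2, $\Pr[\|N\|_2<1]\ge Z\ge\mu$ whenever the lemma applies.

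For the first claim, scale so that $\sqrt\rho+\sqrt\gamma=1$. Lemma 2 applies with
$$a=1+\sqrt{\rho/\gamma},\qquad a'=1+\sqrt{\gamma/\rho}. \tag{7}$$
Starting from the set of all columns and adding the rows one at a time gives $\mu\ge a^{-m}=e^{-\Lambda}$.

For the second claim, scale so that $t=1$. All line sums of the variances are then at most $1/4$. For $0<u\le1$, let $\mu_U(u)$ be defined with variances $uv_{ij}$. For these, Lemma 2 applies with $a=a'=2/(1+\sqrt{1-u})$. Taking $U$ to contain all lines and summing over entries $(i,j)$,
$$-\frac{d}{du}\ln\mu_U(u)=\sum_{i,j}v_{ij}\frac{\mu_{U-i-j}(u)}{\mu_U(u)}\le\frac{4V}{(1+\sqrt{1-u})^2}.$$
Integrating over $[0,1]$ gives $-\ln\mu\le(8\ln2-4)V\le1.55V$. □

## 3 The Worst Noise

We now prove Theorem 2. The equality case is immediate, since there $\|N\|_2<t$ if and only if $N=0$. For the inequality we take $t=1$, so that the variances on each line sum to at most $1/64$.

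The argument of Section 2 is wasteful in two ways. The determinant charges for small entries even when they are harmless. Also, replacing $(1-Y)_+$ by $1-Y$ charges twice when two entries of size close to $1$ share a line. We remove the first loss by reweighting the entries, and the second by treating large entries separately.

### 3.1 Reweighting

Call a value $z$ *small* if $z^2<1/2$, and *large* if $1/2\le z^2<1$. Let
$$h(z)=\begin{cases}1/(1-z^2)&\text{if $z$ is small,}\\ 2&\text{if $z$ is large,}\\ 0&\text{if }|z|\ge1.\end{cases}$$
For an entry $e$ with law $P_e$, put $c_e=\int_{\rm small}h\,dP_e$. By Chebyshev's inequality, $c_e\ge1-2v_e\ge31/32$.

Let $\pi_e$ and $\lambda_e$ be the restrictions of $hP_e/c_e$ to the small and the large values, respectively. Then $\pi_e$ is a probability measure. Define
$$M_e=\int z\,d\pi_e,\qquad q_e=\int z^2\,d\pi_e,\qquad \ell_e=\int d\lambda_e,\qquad d_e=\int(1-z^2)\,d\lambda_e .$$
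We have $q_e\le2v_e/c_e$, $\ \ell_e\le4v_e/c_e$ and $d_e\le\ell_e/2$. Since $P_e$ has mean zero,
$$c_e|M_e|\ \le\ \int_{z^2<1/2}\frac{|z|^3}{1-z^2}\,dP_e+\int_{z^2\ge1/2}|z|\,dP_e\ \le\ \sqrt2\,v_e .$$

Write $Q_i,L_i,D_i$ for the sums of $q_e,\ell_e,d_e$ along line $i$. Write $Q,D$ for the sums of $q_e,d_e$ over all entries. The numbers $v_e/c_e$ sum to at most $1/62$ along a line, so
$$Q_i\le\frac1{30},\qquad L_i\le\frac1{15},\qquad D_i\le\frac1{30},\qquad\sum_j|M_{ij}|\le\frac1{40}. \tag{8}$$
In particular, both $M=(M_{ij})$ and $(|M_{ij}|)$ have 2-norm at most $1/40$.

Let $\mathcal Z$ be the integral of $w$ against the product of the measures $\pi_e+\lambda_e$. Since $h(z)\le1/(1-z^2)$ for $|z|<1$, inequality (2) gives $w\prod_eh(N_e)\le\mathbf 1[\|N\|_2<1]$. Therefore
$$\Pr[\|N\|_2<1]\ \ge\ \mathcal Z\prod_ec_e .$$
On the other hand, $(1-z^2)^2\le1-\frac32z^2$ for small $z$, and so
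$$1-v_e=\int(1-z^2)\,dP_e\ \le\ c_e\left(\int(1-z^2)^2d\pi_e+\frac{d_e}2\right)\ \le\ c_e\exp\left(-\tfrac32q_e+\tfrac12d_e\right).$$
Theorem 2 therefore reduces to the inequality
$$\ln\mathcal Z\ \ge\ -\tfrac32Q+\tfrac12D. \tag{9}$$
The extremal noise has $Q=D=0$. Every error term in the proof of (9) must therefore be controlled by $Q$ and $D$, rather than by $V$.

### 3.2 Moments of the Inverse

A *system* is a set $U$ of lines in which each row is marked *live* or *frozen*. An entry in a live row carries the measure $\pi_e+\lambda_e$. In a frozen row, $\pi_e$ is replaced by the point mass at $M_e$, and $\lambda_e$ by zero. Freezing preserves the mean of $\pi_e$ and does not increase its second moment.

Let $\mathcal Z_U$ be the integral of $w_U$ against the product of these measures. Let $\langle f\rangle_U$ be the integral of $fw_U$, divided by $\mathcal Z_U$.

Fix $i\in U$, with $y,G,Y$ as in Lemma 1, and put $\Gamma=G-I\succeq0$. Expand the product measure on $y$ into terms. A term with two or more factors $\lambda_e$ has $Y\ge\|y\|^2\ge1$, so it contributes nothing to (3)–(5). Only the term with no such factor, and the terms with exactly one, remain.

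Write $\mathbf E_\pi$ for the expectation over $y$ in the term with no factor $\lambda_e$, and let $M_i=\mathbf E_\pi[y]$. Since $M_i^TGM_i=\|M_i\|^2+\|\Gamma^{1/2}M_i\|^2$ and $G_{jj}\ge1$,
$$\mathbf E_\pi[y^TGy]\ \le\ \sum_jq_{ij}G_{jj}+\Big(\sum_j|M_{ij}|\sqrt{\Gamma_{jj}}\Big)^2. \tag{10}$$
The same bound holds if one coordinate of $y$ is set to zero.

**Lemma 3.** *For every system $U$ and every $i\in U$, we have $\mathcal Z_U\ge\frac{24}{25}\mathcal Z_{U-i}>0$ and $\langle g_i(U)\rangle_U\le\frac{10}9$.*

*Proof.* We use induction on $|U|$. By Cauchy–Schwarz and (8), the square in (10) is at most $\frac1{40}\sum_j|M_{ij}|\Gamma_{jj}$. The inductive hypothesis then gives
$$\langle\mathbf E_\pi Y\rangle_{U-i}\ \le\ \frac1{30}\cdot\frac{10}9+\frac1{1600}\cdot\frac19\ \le\ \frac1{25}.$$
The first claim follows from (3). By (4),
$$\langle g_i(U)\rangle_U\ \le\ \frac{\mathcal Z_{U-i}}{\mathcal Z_U}(1+L_i)\ \le\ \frac{25}{24}\cdot\frac{16}{15}=\frac{10}9. \qquad\square$$

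The mean of $g_i-1$ need not be small when $Q$ and $D$ are. An entry with $1-z^2=\delta$ receives weight $\delta$ from the determinant, but it makes $g_i$ at least $1/\delta$. For this reason we work with moments of order one half.

Let $\xi_i$ be the maximum of $\langle\sqrt{g_i(U)-1}\,\rangle_U$ over the finitely many systems containing line $i$, and put
$$\zeta_i=\sqrt{10Q_i/9}+\sum_j|M_{ij}|\,\xi_j .$$
Taking square roots in (10), and using Jensen's inequality and Lemma 3, we get
$$\big\langle\mathbf E_\pi\sqrt{y^TGy}\,\big\rangle_{U-i}\ \le\ \zeta_i. \tag{11}$$
This too remains valid when one coordinate of $y$ is set to zero.

**Lemma 4.** *Let $x$ be the larger of the Euclidean norms of $(\xi_i)$ over the rows and over the columns. Define $x'$ in the same way from $(\zeta_i)$. Then $x+x'\le2.25\sqrt Q+0.3\sqrt D$.*

*Proof.* We integrate (5). In the term with no factor $\lambda_e$ we use $\sqrt{Y(1-Y)_+}\le\sqrt Y$ and (11). In a term with one large value $z$ we have $Y\ge z^2$, so $\sqrt{Y(1-Y)_+}\le\sqrt{1-z^2}$. By Cauchy–Schwarz, these terms sum to at most $\sqrt{L_iD_i}$. Lemma 3 now yields
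$$\xi_i\le\tfrac{25}{24}\big(\zeta_i+\sqrt{D_i/15}\big).$$
Taking norms here and in the definition of $\zeta_i$,
$$x\le\tfrac{25}{24}\big(x'+\sqrt{D/15}\big),\qquad x'\le\sqrt{10Q/9}+x/40 .$$
Substituting the first inequality into the second gives $x'\le1.09\sqrt Q+0.01\sqrt D$. It follows that $x\le1.14\sqrt Q+0.28\sqrt D$. □

### 3.3 Unfreezing the Rows

Let $\mathcal Z_k$ be the integral for the system of all lines in which exactly the first $k$ rows are live. Then $\mathcal Z_m=\mathcal Z$. Since $\|M\|_2\le1/40$,
$$\ln\mathcal Z_0=\ln\det(I-M^TM)\ \ge\ -1.21\|M\|_F^2. \tag{12}$$

Deleting row $k$ from the $k$th system or from the $(k-1)$th leaves the same system. Denote its integral by $\mathcal Z'$ and its average by $\langle\cdot\rangle$. By (3) and Lemma 3,
$$\beta:=\mathcal Z_{k-1}/\mathcal Z'=\big\langle(1-M_k^TGM_k)_+\big\rangle\in[24/25,\,1].$$
We split $\mathcal Z_k/\mathcal Z'$ according to the number of large entries in row $k$.

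*No large entry.* Put $W_k=\sum_j(q_{kj}-M_{kj}^2)\le1/30$. By the convexity of the positive part and Lemma 3, this term contributes
$$\langle\mathbf E_\pi(1-Y)_+\rangle\ \ge\ \Big\langle\Big(1-M_k^TGM_k-\sum_j(q_{kj}-M_{kj}^2)G_{jj}\Big)_+\Big\rangle\ \ge\ \beta-\tfrac{10}9W_k .$$

*One large entry.* Let $\Delta_k$ be the total contribution of these terms. Write $y=ze_j+y'$, where $z$ is large and $y'_j=0$. Then $Y=z^2+T$, where
$$T=\|y'\|^2+\|\Gamma^{1/2}(y'+ze_j)\|^2\ \ge\ 0.$$
Hence $0\le\Delta_k\le D_k\le1/30$.

The number $\sqrt T$ is the length of the vector $(y',\Gamma^{1/2}y')+(0,z\Gamma^{1/2}e_j)$. The triangle inequality gives $\sqrt T\le\sqrt{y'^TGy'}+\sqrt{\Gamma_{jj}}$. By (11), the average of $\sqrt T$ for fixed $z$ is at most $\zeta_k+\xi_j$.

For $\delta,T\ge0$ we have $(\delta-T)_+\ge\delta-\sqrt{\delta T}$. We apply this with $\delta=1-z^2$ and integrate against $\lambda_{kj}$, obtaining
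$$\Delta_k\ \ge\ D_k-\sum_j\sqrt{d_{kj}\ell_{kj}}\;(\zeta_k+\xi_j).$$
Summing over $k$, and using Cauchy–Schwarz, (8) and Lemma 4,
$$\sum_k\Delta_k\ \ge\ D-\sqrt{D/15}\,(x+x')\ \ge\ 0.92D-0.59\sqrt{QD}. \tag{13}$$

We now add the two contributions and divide by $\beta$:
$$\frac{\mathcal Z_k}{\mathcal Z_{k-1}}\ \ge\ 1-1.16W_k+\Delta_k\ \ge\ (1-1.16W_k)(1+\Delta_k)\ \ge\ \exp(-1.21W_k+0.98\Delta_k).$$
The last step uses $W_k,\Delta_k\le1/30$. Since $\|M\|_F^2+\sum_kW_k=Q$, multiplying over $k$ and applying (12) and (13) gives
$$\ln\mathcal Z\ \ge\ -1.21Q+0.9D-0.6\sqrt{QD}\ \ge\ -1.46Q+0.54D.$$
Here we used $0.6\sqrt{QD}\le0.25Q+0.36D$. This proves (9), and with it Theorem 2. □

## 4 Repairing a Sample

We now prove Theorem 3. Put $\theta=(1+\eta)^2$ and scale so that $\theta(\sqrt\rho+\sqrt\gamma)^2=1$.

The algorithm maintains a set $U$ of active lines and a matrix $N_U$ of norm less than $1$. Initially $U$ consists of all columns. The algorithm then calls the following procedure on each row in turn.

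> **Insert**$(i)$
>
> 1. Draw fresh values $y$ for the entries at which line $i$ crosses the lines of $U$. Let $Y=y^TH_U^{-1}y$, where $y$ is padded with zeros.
> 2. With probability $(1-Y)_+$, *accept*: add line $i$ to $U$ with these entries, and return.
> 3. Otherwise *reject*: discard $y$ and choose $j\in U$ with probability proportional to $v_{ij}\,g_j(U)$. Remove line $j$ and its entries, call **Insert**$(j)$, and go back to step 1.

By (3), the norm of $N_U$ stays below $1$. A *round* is one draw, together with the insertion or deletion that follows it. Updating $H_U^{-1}$ by the block inverse formula takes $O(n^2)$ operations per round. A run with $R$ rejections has $m+2R$ rounds.

The *log* of a run records, for each round, either the word "accept" or the line $j$ that was removed. The log determines the active set and the pending calls at every moment. The *weight* of a finite log is the product of $v_{ij}$ over its rejections, where $i$ is the line that was being inserted. Let $P_U$ be the original law of $N_U$.

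**Lemma 5.** *Let $\tau$ be a finite log that leaves active set $U$. On the event that the run begins with $\tau$, the unnormalized law of the resulting matrix is at most $\mathrm{weight}(\tau)\,w_U\,dP_U$. In particular, this event has probability at most $\mathrm{weight}(\tau)$.*

*Proof.* The claim holds for the empty log. An acceptance adjoins a fresh line and multiplies the density by $(1-Y)_+$. By (3), this turns $w_U$ into $w_{U+i}$.

Given $N_U$, a rejection has probability
$$\mathbf E[\min(Y,1)]\ \le\ \sum_{j\in U}v_{ij}\,g_j(U).$$
So the probability of rejecting and then choosing $j$ is at most $v_{ij}\,g_j(U)$. By (4), $w_U\,g_j(U)\le w_{U-j}$. The right side does not depend on the entries of line $j$, and integrating them out completes the induction.

The last claim follows from (2). □

*Proof of Theorem 3.* Let $F(i,U)$ be the sum of $\theta^{\#\text{rejections}}\times\text{weight}$ over all formally possible complete logs of a call **Insert**$(i)$ made with active set $U$. Such a log consists of some number $r\ge0$ of rejections, each followed by the complete log of a nested call, and then one acceptance. Therefore
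$$F(i,U)=\sum_{r\ge0}\Big(\theta\sum_{j\in U}v_{ij}\,F(j,U-j)\Big)^r .$$
The numbers $a,a'$ in (7) satisfy $\theta\rho a'=1-1/a$ and $\theta\gamma a=1-1/a'$. By induction on $|U|$, we get $F(i,U)\le a$ for rows and $F(i,U)\le a'$ for columns. Summing over the complete logs of the whole algorithm,
$$\sum_\tau\theta^{\#\text{rejections}(\tau)}\,\mathrm{weight}(\tau)\ \le\ a^m=e^\Lambda. \tag{14}$$

Consider a log that ends with its $r$th rejection. Appending acceptances turns it into a complete log with the same weight and exactly $r$ rejections, and this map is injective. Lemma 5 and (14) therefore give
$$\Pr[R\ge r]\ \le\ e^\Lambda\theta^{-r}.$$
Hence the algorithm halts with probability one, and $\mathbf E[R]=O((\Lambda+1)/\eta)$.

Finally, we sum Lemma 5 over the complete logs. By (14), the law of the output is at most $e^\Lambda w\,dP\le e^\Lambda\,dP$, where $P$ is the law of $N$. □

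## 5 The Threshold Cannot Be Lowered

*Proof of Theorem 4.* Let $K=p\widehat A$, a 0/1 matrix that we regard as a bipartite graph. Put $\lambda=\|K-pJ\|_2$. We may assume $\lambda\le2\sqrt d$, since otherwise there is nothing to prove.

Each line of $K$ has Euclidean length at most $\lambda+p\sqrt n\le3\sqrt d$. So all degrees are at most $9d$, and $\|K\|_2\le9d$. The density of ones in $K$ satisfies
$$\bar p\ \ge\ p-\frac{\lambda}{\sqrt{mn}}\ \ge\ p\Big(1-\frac2{\sqrt{\alpha d}}\Big).$$

Fix $r\ge1$ and consider a rooted plane tree with $r$ edges and $f$ vertices at even depth. We count its homomorphisms into $K$ that send the root to a row. Sidorenko's inequality for trees [19] states that there are at least $m^fn^{r+1-f}\bar p^{\,r}$ of them.

At most $r^2m(9d)^{r-1}$ of these are not injective. To see this, choose a pair of vertices with the same image and embed the tree in depth-first order. The later vertex of the pair has only one possible image.

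Walking around an injectively embedded tree gives a closed walk of length $2r$, from which the tree and its embedding can be recovered. Summing over trees,
$$\frac1m\mathrm{Trace}\big((KK^T)^r\big)\ \ge\ d^r\big(\beta_r-O_{r,\alpha}(d^{-1/2})\big),\qquad \beta_r=\sum_{\text{trees}}\alpha^{f-1}.$$
The Narayana polynomial $\beta_r$ is the $r$th moment of the Marchenko–Pastur law with ratio $\alpha$. Hence $\beta_r^{1/(2r)}\to1+\sqrt\alpha$ as $r\to\infty$.

Since $pJ$ has rank one, all singular values of $K$ other than the first are at most $\lambda$. So the normalized trace is at most $\lambda^{2r}+(9d)^{2r}/m$. Choosing $r$ large, then $d$, and then $n$, we obtain $\lambda\ge(1-\eta)\sqrt p\,(\sqrt m+\sqrt n)$. Dividing by $p$ completes the proof. □

## 6 Comparison with Related Work

*Proof of Corollary 1.* Unbiased rounding to $\pm b$ has variance at most $b^2$, so part 1 follows from Theorem 1.

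For part 2, apply Theorem 1 to the noise of independent sampling. By Bernstein's inequality, more than $s+\sqrt{2su}+u$ entries are kept with probability at most $e^{-u}$. For $u=\Lambda+1$ this is less than $e^{-\Lambda}$, so some outcome meets both the norm bound and the sparsity bound.

By part 2 of Theorem 3, the output of the algorithm has entries of the required form almost surely. It violates the sparsity bound with probability at most $1/e$. □

For the three schemes of [1], Corollary 1 gives the following error bounds. In the two sampling rows, the number of non-zeros is $s+O(\sqrt{sn}+n)$.

| Scheme | Bound in [1] | Condition or extra cost in [1] | Corollary 1 |
|---|---|---|---|
| Quantization | $4b\sqrt n$ | $n$ large | $b(\sqrt m+\sqrt n)$ |
| $p_{ij}=p$, with $s=pmn$ | $4b\sqrt{n/p}$ | $p\ge(8\log n)^4/n$ | $b(\sqrt m+\sqrt n)/\sqrt p$ |
| $p_{ij}=\min\{1,\,sA_{ij}^2/\Vert A\Vert_F^2\}$ | $4\Vert A\Vert_F\sqrt{n/s}$ | $m(8\log n)^4$ more entries | $\Vert A\Vert_F(\sqrt m+\sqrt n)/\sqrt s$ |

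The corollary applies equally to later sampling distributions. Drineas and Zouzias [5] and Braverman, Krauthgamer, Krishnan and Sapir [4] rely on the matrix Bernstein inequality, which costs a logarithmic factor. Let $\kappa$ be the largest value of $\|y\|_1^2/\|y\|_2^2$ over the non-zero lines $y$ of $A$, and let $s_0=\kappa\|A\|_F^2/\delta^2$. The scheme of [4] achieves error $\delta$ with $O((s_0+\sqrt{s_0m})\log n)$ entries.

Let $r_i$ and $c_j$ be the $\ell_1$ norms of the rows and columns of $A$, and take a distribution of their type:
$$p_{ij}=\min\{1,\ 4|A_{ij}|\max(r_i,c_j)/\delta^2\}.$$
We may then use $\rho=\gamma=\delta^2/4$, and
$$s\ \le\ \frac4{\delta^2}\Big(\sum_ir_i^2+\sum_jc_j^2\Big)\ \le\ 8s_0.$$
Corollary 1 gives error below $\delta$ with $O(s_0+m)$ entries. This removes the logarithm whenever $s_0\ge m$.

These gains concern the quality of the approximation and not the time needed to compute it. Unlike the schemes of [1], our algorithm revisits entries and maintains a dense inverse, and its output need not be unbiased.

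One question remains open. Let $C$ be the least constant such that the inequality of Theorem 2 holds for all $t\ge C\nu$. Theorems 2 and 4 show that $2\le C\le8$. For $2\nu\le t<8\nu$, we have determined the logarithm of the worst-case probability only to within a factor of $1.55$. We conjecture that $C=2$.
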